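\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\bin}{bin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{Beyond Data Curation: Minimum-Norm Transformers\\ Can Need a Committee to Learn Exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can well-chosen training data make a transformer correct on every input? For transformers trained to near-minimal weight norm, we show that this can fail for a single conjunction. We study softmax transformers with binary position codes, of any fixed depth at least two and any width above a small power of the input length $d$. There are $c>0$ and strings $s\in\{0,1\}^d$ such that no dataset of at most $\exp(d^c)$ correctly labeled examples teaches the rule ``accept $s$ and nothing else'': every transformer that fits the data with unit margin, and with norm within a factor $d^c$ of the minimum, is wrong somewhere. Yet a polynomial-size transformer represents the rule, and $d+1$ examples teach it to a linear maximum-margin learner. We then show that voting removes the obstacle. For every learner and every target on a finite domain, some training distribution makes the expected loss at the worst input equal to the expected statistical loss. As a result, about $d$ independently trained transformers learn exactly, from polynomially many examples, any target that their architecture represents with unit margin and polynomial norm. For every $\alpha>0$, there are targets for which $d^{1-\alpha}$ transformers are too few.
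\end{abstract}

\section{Introduction}

\emph{Exact learning} asks for a model that is correct on every input. \citet{gyorgy} argue that this is the right standard for systems that apply rules, and they prove that random examples can be exponentially inefficient at meeting it. Developers, however, choose their data. They look for failures, add them to the training set and train again. Whether this practice can produce exact models therefore depends on what the \emph{best} dataset achieves.

For linear classifiers the best dataset does very well. Any linear rule on $\{0,1\}^d$ can be taught to the maximum-margin learner with at most $2d+2$ examples \citep[Proposition~B.1]{gyorgy}. For neural networks, the same authors describe two possibilities without deciding between them. They expect teaching sets to grow with the power of the learner. They also allow that repeated patching may eventually assemble a teaching set, in which case current methods would suffice.

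We decide the question for the transformer counterpart of the maximum-margin learner, which fits the data with the smallest weight norm. This is the preference that weight decay expresses. Our findings can be summarized as follows.
\begin{quote}
\textbf{Some rules that a fixed-depth transformer represents easily cannot be taught to its minimum-norm learner by any polynomial-size set of labeled examples. A vote among independent copies of the same learner can be taught all rules that it represents with polynomial norm. In the worst case, the number of copies needed is nearly linear in the input length.}
\end{quote}

The hard rules are conjunctions of $d$ literals, and hence linear classifiers. They are hard because they have a \emph{randomized} algorithm that is much cheaper, in weight norm, than any algorithm that is always right with unit margin. The failure probability of this algorithm is so small that, for any dataset of at most $\exp(d^c)$ examples, some outcome of its coin tosses gets every example right. Fixing that outcome gives a cheap model that fits the data. Adding counterexamples only makes another outcome preferable. Training is thus confined to small norms, and we prove that small norms leave too little memory for the rule.

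Section~\ref{sec:setup} defines the model and the learners. Section~\ref{sec:fail} states the lower bounds, including versions for cross-entropy training and for short chains of thought trained by reward. Section~\ref{sec:vote} treats committees, and Section~\ref{sec:alt} discusses objections and limitations. Related work and all proofs are in the appendix.

\section{From sampling to teaching}\label{sec:setup}

Inputs come from $\cX=\{0,1\}^d$ and a target is a map $h:\cX\to\{0,1\}$. A \emph{dataset for $h$} is a nonempty set $\cD$ of pairs $(x,h(x))$. It may be chosen with full knowledge of the target and the learner. A classifier is \emph{exact} if it equals $h$ on all of $\cX$.

\paragraph{Transformers}
We use decoder-only transformers that read binary strings of length at most $2d$, which leaves room for generated tokens. Positions start at $0$. Let $p=\lceil\log_2(2d)\rceil$ and let $\bin(i)\in\{0,1\}^p$ be the binary expansion of $i$. The state at position $i$ starts as $r_i=E\,(1,x_i,\bin(i))$ for a learned matrix $E$. Each of $L$ layers then applies an attention sublayer and a feedforward sublayer:
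\begin{align*}
r_i&\leftarrow r_i+\sum_u\sum_{j\le i}\pi^u_{ij}\,O_uV_uz_j,
&&(\pi^u_{ij})_{j\le i}=\operatorname{softmax}\big((\ip{Q_uz_i,K_uz_j})_{j\le i}\big),\\
r_i&\leftarrow r_i+\sum_u a_u\,\sigma(\ip{w_u,z_i}+b_u),
&&\sigma(t)=\max\{t,0\}.
\end{align*}
The index $u$ runs over heads in the first line and over neurons in the second. Each sublayer has its own parameters and reads the normalized current states
\[
z_i=\nu(r_i),\qquad \nu(r)=r\big/\sqrt{\varepsilon+\tau|r|^2},\qquad \varepsilon\in(0,1],\quad\tau\in[0,1].
\]
Here $|\cdot|$ is the Euclidean or Frobenius norm. This covers RMS normalization without a learned gain, as well as no normalization. With $r$ the final state at the last position, the output logit and the probability of the token $1$ are
\[
F_\theta(x)=\ip{w_\out,\nu(r)}+b_\out,\qquad P_\theta(x)=1/(1+e^{-F_\theta(x)}).
\]
As a classifier, $\theta$ accepts $x$ when $F_\theta(x)\ge0$.

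Throughout, $L\ge2$ and $\varepsilon$ are fixed. An \emph{architecture} consists of $\tau$ and four sizes: the state dimension, the number of heads per layer, the head dimension and the number of neurons per layer. Its \emph{width} is the smallest of the four. We never bound the sizes from above. We write $\poly(a_1,\dots,a_k)$, for arguments at least $1$, for a quantity at most $(2a_1\cdots a_k)^C$, where $C$ depends only on $L$ and $\varepsilon$.

\paragraph{Learners that prefer small weights}
Let $\norm\theta$ be the Euclidean norm of all parameters except $b_\out$. We say that $\theta$ \emph{fits} $\cD$ if $F_\theta\ge1$ on the positive examples and $F_\theta\le-1$ on the negative ones. It \emph{represents} $h$ if it fits all $2^d$ labeled inputs. For $M\ge 1$, it is \emph{$M$-minimal} for $\cD$ if it fits $\cD$ and $\norm\theta\le M\norm{\theta'}$ for every $\theta'$ of the same architecture that fits $\cD$. For linear models, $M=1$ gives the maximum-margin classifier. Larger $M$ allows for imperfect optimization.

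\paragraph{A single rule}
For $s\in\cX$, let $h_s$ accept $s$ and reject everything else. This is one rule with $d$ premises. The linear maximum-margin learner obtains it from $s$ and its $d$ neighbors. Indeed, after reflecting coordinates so that $s=0$, the separator for these examples is $\sum_ix_i=1/2$.

\section{Curating the data can fail}\label{sec:fail}

Our main result fixes the target first and then lets the teacher choose any data.

\begin{theorem}[No small teaching set for a conjunction]\label{thm:main}
For every $\alpha\in(0,1)$ there is $c=c(L,\varepsilon,\alpha)>0$ such that for all large $d$ there is a set $S\subset\cX$ of at least $2^{cd}$ strings with the following property. Fix any $s\in S$ and any architecture of width at least $d^\alpha$.
\begin{enumerate}
\item[(a)] If there are at least $2d$ neurons per layer, some $\theta$ with $\norm\theta\le\poly(d)$ represents $h_s$.
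\item[(b)] Every dataset $\cD$ for $h_s$ with $|\cD|\le\exp(d^c)$ can be fit, but no $d^c$-minimal $\theta$ for $\cD$ is exact. If $\cD$ omits $s$, then $F_\theta(s)\le-1$. If $\cD$ contains $s$, then $F_\theta(x)\ge1/2$ for at least $2^{cd}$ inputs $x\ne s$.
\end{enumerate}
\end{theorem}

In particular, any loop that alternates between collecting failures and retraining to near-minimal norm stays inexact until it has collected more than $\exp(d^c)$ examples. This is so however the failures are found and however wide the model becomes.

\paragraph{The shortcut is a randomized algorithm}
We take $s$ from an error-correcting code defined by short, regularly arranged parity checks. A transformer can run all the checks in parallel with few weights, because its weights are shared across positions. It can then reject every string outside the code without knowing anything about $s$. This disposes of all near misses, which are the examples a teacher would try first.

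Every other codeword differs from $s$ in a constant fraction of positions. Comparing the input with $s$ at $O(\log|\cD|)$ random positions therefore rejects, with positive probability, all the other codewords in $\cD$. The resulting model has small norm, so the model returned by training has small norm too.

It remains to show that \emph{every} model of small norm that fits the data fails. Transformers of norm $B$ can be described, uniformly over all inputs and regardless of their size, with $\poly(B,p)$ bits at constant accuracy. A typical codeword carries $\Omega(d)$ bits. Hence each such model gives nearly the same output on $s$ as on many other codewords.

\paragraph{Cross-entropy, rewards and short chains of thought}
The obstacle remains when the constraints are replaced by a loss, even with unlimited data. We may also let the model think first. Given $x$, it samples $T$ tokens autoregressively from $P_\theta$, and then samples one more token as its answer. Let $\err_\theta(x)$ be the probability that this answer differs from $h_s(x)$. For a training distribution $\rho$, consider
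\begin{equation}\label{eq:obj}
\E_{X\sim\rho}\big[\phi(\err_\theta(X))\big]+\lambda\norm\theta^2,
\qquad \phi(t)=-\ln(1-t)\ \text{ or }\ \phi(t)=t.
\end{equation}
The first choice with $T=0$ is ordinary cross-entropy training with weight decay. The second rewards a correct final answer.

\begin{theorem}[Chance-level worst case under every training distribution]\label{thm:loss}
Take $c$, $s$ and an architecture as in Theorem~\ref{thm:main}. Let $0\le T\le d^c$ and $\lambda\ge\exp(-d^c)$, and let $\rho$ be any distribution on $\cX$. Every $\theta$ whose objective~\eqref{eq:obj} is at most $d^c$ times the infimum satisfies
\[
\max_{x\in\cX}\err_\theta(x)\ge\tfrac12-d^{-c}.
\]
\end{theorem}

Up to the term $d^{-c}$, every such model has learned a \emph{statistical shortcut} in the sense of \citet{gyorgy}.

\paragraph{Counting weights instead}
The effect is not special to the Euclidean norm. For the learner that prefers sparse models, the exponent comes within logarithmic factors of that in the trivial upper bound $2^d$.

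\begin{proposition}\label{prop:sparse}
There are constants $A,c'>0$ such that for all large $d$ some $s\in\cX$ has the following property. In every architecture of width at least $2d$, with parameters restricted to $[-d^A,d^A]$, the target $h_s$ can be represented. However, for every dataset for $h_s$ of size at most $\exp(c'd/\ln^2d)$, no transformer that fits it with the fewest nonzero parameters (not counting $b_\out$) is exact.
\end{proposition}

\section{Beyond a single model}\label{sec:vote}

Randomized algorithms are made reliable by repeating them and voting. To use this idea for learning, we need each \emph{fixed} input to be handled correctly by most training runs. Statistical guarantees appear too weak for this, as they average over inputs. The next result shows that a suitable training distribution closes the gap for any learner.

Let $\cX$ be any finite set. Fix the conditional law of the label given the input, a bounded loss, a possibly randomized learner and a sample size $n$. Let $e_\rho(x)$ be the expected loss at $x$ of the model trained on $n$ independent examples with inputs drawn from $\rho$.

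\begin{theorem}[Some distribution makes the worst input an average one]\label{thm:equal}
There is a distribution $\rho$ on $\cX$ such that $\max_{x\in\cX}e_\rho(x)=\E_{X\sim\rho}[e_\rho(X)]$.
\end{theorem}

The right-hand side is the usual expected statistical loss. The proof is a short application of the fixed-point argument of \citet{nash}. It gives a general reduction from exact to statistical learning.

\begin{theorem}[Committees learn exactly]\label{thm:vote}
Let $h:\cX\to\{0,1\}$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose that, under every input distribution, a learner given $n$ examples labeled by $h$ has expected classification error at most $1/16$. Then there is a distribution $\rho$ such that the majority vote of $\lceil\log_2(|\cX|/\delta)\rceil$ independent runs, each on $n$ fresh examples from $\rho$, is exact with probability at least $1-\delta$.
\item[(b)] Suppose that $\cX=\{0,1\}^d$ and that an architecture represents $h$ with norm at most $B$, where $B\ge1$. Every learner that returns an $M$-minimal transformer of this architecture has expected error at most $\poly(M,B,p)/n$ under every input distribution. Thus (a) applies with $n=\poly(M,B,p)$ and $d+\lceil\log_2(1/\delta)\rceil$ runs.
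\end{enumerate}
\end{theorem}

Consider a $d^c$-minimal learner for a target and architecture as in Theorem~\ref{thm:main}(a), and let $n\le\exp(d^c)$. Under the distribution of Theorem~\ref{thm:equal},
\[
\max_{x}\PP(\text{the model errs on }x)\le\frac{\poly(d)}{n},
\qquad\text{while}\qquad
\PP(\text{the model errs on some }x)=1.
\]
The choice of data can thus make the location of the errors unpredictable, although it cannot remove them. Removing them by a vote takes nearly as many models as Theorem~\ref{thm:vote} uses.

\begin{theorem}[Small committees fail]\label{thm:small}
Take $\alpha$, $c$ and $s$ as in Theorem~\ref{thm:main}. Consider at most $d^{1-\alpha}$ transformers. Each has its own architecture of width at least $d^\alpha$ and is $d^c$-minimal for its own dataset for $h_s$ of size at most $\exp(d^c)$. Then there is an $x\ne s$ to which every member gives the same label as it gives to $s$. In particular, no function of the votes is exact.
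\end{theorem}

\section{Alternative views}\label{sec:alt}

\paragraph{Gradient descent need not find a minimizer}
Our lower bounds concern the training objective. They tolerate a factor $d^c$ of suboptimality, but they do not cover an optimizer that stops further away. Under the conditions of Theorem~\ref{thm:loss}, however, a run can only produce a reliable model by optimizing its objective poorly.

\paragraph{The hard targets are artificial}
They are random codewords, so they are a worst case. We do not claim that most rules are hard to teach. The constant $c$ from our proof is very small, and the construction uses binary position codes. What the results exclude is a general polynomial teaching guarantee for these learners, even one restricted to conjunctions.

\paragraph{Reasoning traces would help}
They may. Theorem~\ref{thm:loss} covers short traces that the model produces itself. A teacher who writes the traces can spell out the bits of $s$, and our shortcut then no longer fits the data. Whether such supervision makes a single minimum-norm transformer exact remains open.

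\paragraph{The good distribution may be hard to find}
Theorem~\ref{thm:equal} only asserts existence, and its distribution depends on the target and the learner. We give no efficient way to compute it.

\section{Conclusion}

The polynomial teaching guarantee for linear maximum-margin learners does not extend to minimum-norm transformers, even for linear targets. Their preference for small weights can favor a randomized algorithm with its coins fixed, and no dataset of feasible size overrides that preference. Independent training followed by voting restores the guarantee, with a worst-case committee size of $d^{1-o(1)}$. It would be valuable to find a practical objective for one model that has the same effect as the vote.

\appendix

\section{Further Related Works}

Classical teaching requires the examples to eliminate every wrong hypothesis \citep{gk,servedio}. The closest result to ours is of this kind. \citet{cert} show that certifying a finite-precision, hard-attention transformer takes exponentially many examples once one head and a few coordinates are added. Their wrong models consist of the correct model plus a trigger. This does not rule out teaching a learner that prefers simple models, since it could discard the trigger. In our result the wrong models are much cheaper than any model representing the target, and every near-optimal model is wrong. Our setting is an instance of preference-based teaching \citep{gao}; \citet{liu} treat regularized linear learners. \citet{lan} observe experimentally that a correct recurrent network can fail to be optimal under standard regularizers.

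On the positive side, \citet{ntk} obtain exact execution of encoded instructions from ensembles in the tangent-kernel regime. \citet{pds} use target-dependent distributions to convey circuits to specially built networks. It is known from boosting and sample compression that a vote of models trained on separately chosen samples can be correct on a whole finite set \citep{freund,my}. Theorem~\ref{thm:equal} adds that one distribution and independent runs suffice. It is reminiscent of the theorem of \citet{kw} for least squares. The final union bound is that of \citet{adleman}.

Testing equality by sampling positions of a codeword is classical \citep{kn}, as is encoding an input so that it can be spot-checked \citep{bfls}. \citet{ly} use the duality between randomized algorithms and small sets of hard inputs for circuits. Lemma~\ref{lem:cover} is in the spirit of norm-based covering bounds \citep{edelman,tt} and uses Maurey's sampling argument \citep[see][]{barron}. We include a proof because we need a cover that is valid on all inputs at once and for all architectures.

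\section{Proofs}

\subsection{Small norm leaves little memory}

For a sequence of states, write $\norm r_\infty=\max_i|r_i|$.

\begin{lemma}\label{lem:lip}
Let $B,R\ge1$. Let $\Phi,\Phi'$ be sublayers of the same type and sizes, with normalization parameters $\tau,\tau'$. Suppose their parameter vectors have norm at most $B$ and are at distance $\Delta$. If $\norm r_\infty,\norm{r'}_\infty\le R$, then $\norm{\Phi(r)}_\infty\le\poly(B,R)$ and
\[
\norm{\Phi(r)-\Phi'(r')}_\infty\le\poly(B,R)\big(\norm{r-r'}_\infty+\Delta+|\tau-\tau'|\big).
\]
Consequently, if $\norm\theta\le B$, then all states and $|F_\theta-b_\out|$ are at most $\poly(B,p)$. Moreover, for fixed sizes, $F_\theta(x)$ is $\poly(B,p)$-Lipschitz in $(\theta,\tau)$ on the set $\norm\theta\le B$, uniformly in $x$.
\end{lemma}

\begin{proof}
Put $Z=R/\sqrt\varepsilon$, which bounds all normalized states. Differentiating $\nu$ in $r$ and in $\tau$ gives
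\[
\zeta:=\norm{z-z'}_\infty\le\varepsilon^{-1/2}\norm{r-r'}_\infty+Z^3|\tau-\tau'|.
\]
A feedforward update has norm at most $B^2(Z+1)$, and two such updates differ by at most $B^2\zeta+2B(Z+1)\Delta$.

For attention, Cauchy--Schwarz gives $\sum_u|O_u||V_u|\le B^2$ and $\sum_u|O_uV_u-O'_uV'_u|\le2B\Delta$. So the update has norm at most $B^2Z$. Corresponding scores differ by at most $\omega=2B^2Z\zeta+2BZ^2\Delta$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so the updates differ by at most $2\omega B^2Z+2BZ\Delta+B^2\zeta$.

The claims about $F_\theta$ follow by composing the embedding, the $2L$ sublayers and the readout.
\end{proof}

\begin{lemma}\label{lem:cover}
For $B\ge1$ and $\delta\in(0,1)$ there is a set $\cG$ of $[0,1]$-valued functions with $\ln|\cG|\le\poly(B,p,1/\delta)$ such that the following holds. For every architecture and every $\theta$ with $\norm\theta\le B$, some $g\in\cG$ satisfies $|P_\theta(x)-g(x)|\le\delta$ for all strings $x$ of length at most $2d$.
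\end{lemma}

\begin{proof}
Let $R=\poly(B,p)$, $R\ge1$, bound the states of all transformers of norm at most $B$. Put $Z=R/\sqrt\varepsilon$ and fix $\eta\in(0,1)$. We first replace $\theta$ by a transformer of small size.

Let $U_0$ be the range of $E$, so $\dim U_0\le p+2$. For $l=1,\dots,2L$ we construct a subspace $U_l\supset U_{l-1}$ and a replacement for the $l$th sublayer with three properties. Its parameter norm is no larger than that of the original. It maps sequences in $U_{l-1}$ to sequences in $U_l$. On sequences in $U_{l-1}$ with $\norm r_\infty\le R$, it is within $\eta$ of the original. Note that $\nu$ maps every subspace into itself.

\emph{Attention.} Call head $u$ flat if $|Q_u||K_u|\le\eta/(2B^2Z^3)$. Its scores are then at most $\eta/(2B^2Z)$ in absolute value, so its attention weights are within $\eta/(B^2Z)$ of uniform in $\ell_1$. Setting $Q_u=K_u=0$ in all flat heads therefore changes the output by at most $\eta$. These heads now have identical attention weights. Merge them into one head by concatenating the $O_u$ and stacking the $V_u$, which preserves the norm. Since $\sum_u|Q_u||K_u|\le B^2/2$, there are at most $B^4Z^3/\eta$ other heads. Let $U_l$ be the span of $U_{l-1}$ and its images under the remaining matrices $O_uV_u$, including the merged one. Then $\dim U_l\le(2+B^4Z^3/\eta)\dim U_{l-1}$.

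\emph{Feedforward.} Write the update as $\sum_u\mu_u\hat a_u\sigma(\ip{\hat w_u,(z,1)})$, with unit vectors $\hat a_u,\hat w_u$ and $\mu_u\ge0$. Put $\mu=\sum_u\mu_u$, which we may assume is positive. Then $2\mu$ is at most the squared parameter norm of the sublayer. Draw $N$ neurons independently with probabilities $\mu_u/\mu$, and give each the weights $\sqrt{\mu/N}\,\hat a_u$ and $\sqrt{\mu/N}\,\hat w_u$. The new squared norm is $2\mu$.

For fixed $z$ with $|z|\le Z$, the new update is an average of $N$ independent vectors of norm at most $G=B^2(Z+1)$, and its mean is the old update. The expected distance between the updates is at most $G/\sqrt N$. If $N\ge16G^2/\eta^2$, the bounded differences inequality shows that the distance exceeds $\eta/2$ with probability at most $\exp(-N\eta^2/(32G^2))$. Both updates are $B^2$-Lipschitz in $z$. The ball of radius $Z$ in $U_{l-1}$ has an $\eta/(4B^2)$-net of size at most $(1+8B^2Z/\eta)^{\dim U_{l-1}}$. By a union bound, some draw with $N\le(1+\dim U_{l-1})\poly(B,p,1/\eta)$ is within $\eta$ on the entire ball. Let $U_l$ be the span of $U_{l-1}$ and the sampled $\hat a_u$.

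\emph{Reducing the sizes.} The modified transformer has norm at most $B$. Its states after sublayer $l$ therefore have norm at most $R$, and they lie in $U_l$. By Lemma~\ref{lem:lip}, each sublayer multiplies the distance between original and modified states by at most $\poly(B,p)$ and then adds at most $\eta$. For a suitable $\eta=\delta/\poly(B,p)$, the logits differ by at most $\delta/4$.

As $L$ is fixed, $U=U_{2L}$ has dimension $\poly(B,p,1/\delta)$, and the numbers of heads and neurons obey a bound of the same form. Compose every map that reads or writes the state with the orthogonal projection onto $U$, and use an orthonormal basis of $U$. This preserves the function and does not increase the norm. In each head, the ranges of $Q_u$ and $K_u$ now span at most $2\dim U$ dimensions, and the range of $V_u$ has dimension at most $\dim U$. Restricting to these two spaces reduces the head dimension to $2\dim U$. After padding with zeros, all four sizes equal one number $W=\poly(B,p,1/\delta)$, independent of the original architecture.

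\emph{Discretizing.} Let $F_{\max}=\poly(B,p)$ bound $|F_\theta-b_\out|$. Clipping $b_\out$ at $\pm(F_{\max}+\ln(4/\delta))$ changes $P_\theta$ by at most $\delta/4$. The transformer is now described by $\poly(W,p)$ bounded real numbers, including $\tau$. Take a net of this parameter set at resolution $\delta/\poly(B,p)$. By Lemma~\ref{lem:lip}, moving to a nearest net point changes $P_\theta$ by at most $\delta/2$. The functions at the net points form $\cG$.
\end{proof}

\begin{lemma}\label{lem:twin}
Let $\cC$ be a set with $|\cC|\ge2^{\kappa d}$ and let $\cG$ be a finite set of functions $\cC\to[0,1]$. Suppose that $\big(|\cG|(1+1/\delta)\big)^k\le2^{\kappa d/2-1}$. Then at least half of the elements $s\in\cC$ have the following property: for all $g_1,\dots,g_k\in\cG$, at least $2^{\kappa d/2}$ elements $x\in\cC$ satisfy $\max_j|g_j(x)-g_j(s)|\le\delta$.
\end{lemma}

\begin{proof}
Each tuple partitions $\cC$ into at most $(1+1/\delta)^k$ cells according to $(\lfloor g_j(x)/\delta\rfloor)_{j\le k}$. Over all tuples, the cells with fewer than $2^{\kappa d/2}$ elements together contain at most $2^{\kappa d/2-1}\,2^{\kappa d/2}\le|\cC|/2$ elements. Every other $s$ has the property.
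\end{proof}

\subsection{A cheap shortcut}

Fix an integer $m\ge2$ and let $d$ be large. Let $q$ be the largest power of two with $q^m\le d$, so that $q^m>2^{-m}d$. Fewer than $2^{q/2}$ vectors in $\{0,1\}^q$ have weight below $q/10$, because the binary entropy of $0.1$ is less than $1/2$. A uniformly random binary matrix with $q/2$ rows annihilates a given nonzero vector modulo $2$ with probability $2^{-q/2}$. Hence there is a $(q/2)\times q$ matrix $H$ whose kernel has dimension at least $q/2$ and minimum distance at least $q/10$.

View the positions $i<q^m$ as an $m$-dimensional grid through their base-$q$ digits. Let $\cC\subset\{0,1\}^d$ consist of the strings that vanish at all positions $i\ge q^m$ and whose restriction to every axis-parallel line lies in the kernel of $H$. This is a product code padded with zeros. Dimensions and minimum distances multiply under products of linear codes \citep[Chapter~18]{ms}. Therefore $|\cC|\ge2^{\kappa d}$ and distinct codewords differ in at least $\gamma d$ positions, where
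\[
\kappa=4^{-m},\qquad\gamma=20^{-m}.
\]

Given $s\in\cC$ and $J\subset\{0,\dots,d-1\}$, say that $x\in\cX$ \emph{passes} if $x\in\cC$ and $x_j=s_j$ for all $j\in J$. The string $s$ always passes. If $J$ is formed by $N$ independent uniform draws, any fixed $x\ne s$ passes with probability at most $e^{-\gamma N}$. By averaging, for every distribution $\rho$ on $\cX$ there is a $J$ with
\begin{equation}\label{eq:spot}
|J|\le N,\qquad \rho(\{x\ne s:x\text{ passes}\})\le e^{-\gamma N}.
\end{equation}

\begin{lemma}\label{lem:check}
For all $s\in\cC$, $J$ and $\tau$, there is a transformer $\theta_J$ with the following properties. On every string of length between $d$ and $2d$, its logit is at least $1$ if the first $d$ bits pass, and at most $-1$ otherwise. It needs $|J|+O(mq^2+p)$ neurons per layer, and its other three sizes are $O(mq+p)$. It has $O(mq^3p+p^2+|J|p)$ nonzero parameters, and $\norm{\theta_J}\le\poly(m,q,p,|J|+1)$.
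\end{lemma}

\begin{proof}
Suppose first that $\nu$ is the identity. The state at position $i$ holds $(1,x_i,\bin(i))$ and further coordinates that start at zero. These are $\hat x_{t,a}$ for $1\le t\le m$ and $0\le a<q$, and two coordinates $v$ and $o$. All weights not mentioned below are zero.

\emph{First attention sublayer: reading the lines.} Let $i[t,a]$ be $i$ with its $t$th base-$q$ digit replaced by $a$. Since $q$ is a power of two, $\bin(i[t,a])$ is affine in $\bin(i)$. The Hamming distance between binary vectors $y,y'$ equals $\ip{(y,\mathbf 1-y),(\mathbf 1-y',y')}$. Thus a head of dimension $2p$ can give position $j$ the score $-6\ln(2d)$ times the Hamming distance between $\bin(i[t,a])$ and $\bin(j)$. Use one such head for each $(t,a)$, with value $x_j$ written to $\hat x_{t,a}$. Then $\hat x_{t,a}\in[0,1]$ at every position. When $i[t,a]\le i$, all other positions together receive weight at most $(2d)^{-5}$, so
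\begin{equation}\label{eq:copy}
|\hat x_{t,a}-x_{i[t,a]}|\le d^{-5}.
\end{equation}

\emph{First feedforward sublayer: finding violations.} Call a set $I$ of positions a subcube if it is defined by fixing some binary digits. Let $\dist_I(i)$ count the fixed digits on which $i$ disagrees. It is affine in $\bin(i)$, zero on $I$ and at least $1$ elsewhere. Define
\[
\Lambda(y)=\sum_{j=1,3,\dots,q-1}\big[\sigma(y-j+1)-2\sigma(y-j)+\sigma(y-j-1)\big].
\]
This function is nonnegative and $1$-Lipschitz. It vanishes for $y\le0$ and equals $y\bmod2$ on $\{0,\dots,q\}$.

Let $I_t$ be the subcube of positions below $q^m$ whose $t$th base-$q$ digit is $q-1$. It consists of the last position of each line in direction $t$. For every $t$ and every row $(H_a)_{a<q}$ of $H$, add to $v$ the term
\[
\Lambda\Big(\sum_aH_a\hat x_{t,a}-q\dist_{I_t}(i)\Big).
\]
This term is zero outside $I_t$. On $I_t$, \eqref{eq:copy} shows that it is within $qd^{-5}$ of the indicator that the line through $i$ violates this parity check.

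Next, the term $\sigma(|x_i-y|-\dist_I(i))$, for a fixed bit $y$, is a single neuron because $|x_i-y|$ is affine in $x_i$. It is the indicator that $i\in I$ and $x_i\ne y$. Add it to $v$ for $(I,y)=(\{j\},s_j)$ with $j\in J$. Add it also for $y=0$ and each of at most $2p$ dyadic intervals $I$ that partition $\{q^m,\dots,d-1\}$.

All terms are nonnegative, and all vanish at positions $i\ge d$. For large $d$ it follows that $\max_iv_i\le0.05$ if the first $d$ bits pass, and $\max_iv_i\ge0.95$ otherwise.

\emph{Second attention sublayer: taking the maximum.} One head uses the scores $20\ln(2d)\,v_j$ and writes the weighted average of the $v_j$ to $o$. The softmax average of a list of scores equals their log-sum-exp minus the entropy of the weights, and this entropy is at most $\ln(2d)$. Hence $\max_jv_j-0.05\le o\le\max_jv_j$ at the last position. The logit $5-10o$ is at least $4$ on passing inputs and at most $-4$ on the others.

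The stated sizes and parameter count follow by inspection. Every parameter is $O(qp)$ in absolute value, so the norm is at most some $B_1=\poly(m,q,p,|J|+1)$.

\emph{General normalization.} Add a state coordinate that $E$ sets to a constant $Y\ge1$ and that is otherwise neither read nor written. Multiply all $Q_u,K_u,V_u,w_u$ and $w_\out$ by $\sqrt{\varepsilon+\tau Y^2}\le2Y$. On the old coordinates $r$,
\[
\sqrt{\varepsilon+\tau Y^2}\,\frac{r}{\sqrt{\varepsilon+\tau Y^2+\tau|r|^2}}=\frac{r}{\sqrt{1+\tau'|r|^2}},
\qquad\tau'=\frac{\tau}{\varepsilon+\tau Y^2}\le Y^{-2}.
\]
So the new transformer computes exactly what the old weights compute under normalization parameters $(1,\tau')$. Lemma~\ref{lem:lip}, used with $\varepsilon=1$, shows that its logit differs from the one above by at most $\poly(B_1,p)/Y^2$. This is at most $1$ for some $Y=\poly(B_1,p)$. The new norm is at most $Y+2YB_1$.
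\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorems~\ref{thm:main}, \ref{thm:loss} and~\ref{thm:small}]
Let $C\ge1$ be an exponent valid in both Lemma~\ref{lem:cover} and Lemma~\ref{lem:check}. It depends only on $L$ and $\varepsilon$, and not on $m$. Set
\[
\beta=\frac{\alpha}{8C},\qquad m=\Big\lceil\frac{8C}{\beta}\Big\rceil,\qquad c=\min\Big\{\frac1m,\frac\kappa4\Big\},
\]
and use the code $\cC$ for this $m$. Note that $c\le\beta/8$. All inequalities below hold for large $d$.

\emph{Step 1: shortcuts are cheap.} Let $N=\lceil2d^c/\gamma\rceil$ and $|J|\le N$. Since $q\le d^{1/m}$, the sizes needed by $\theta_J$ are $O(d^{2/m})\le d^\alpha$. After padding with zeros, $\theta_J$ therefore belongs to every architecture under consideration. Also,
\begin{equation}\label{eq:cheap}
\norm{\theta_J}\le\big(2mqp(N+1)\big)^C=O(p^Cd^{\beta/4})\le d^{\beta/2}.
\end{equation}
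By~\eqref{eq:spot}, for any $\rho$ we can choose $J$ so that the wrongly passing inputs have mass at most $\exp(-2d^c)$.

\emph{Step 2: cheap models confuse $s$ with other strings.} Apply Lemma~\ref{lem:cover} with $B=d^\beta$ and $\delta=d^{-2\beta}$. Then $\ln|\cG|\le(2pd^{3\beta})^C\le d^{\alpha/2}$. For a $[0,1]$-valued function $g$ on strings, let $g^T(x)$ be the probability that the $(T+1)$th token sampled from $g$ after $x$ is $1$. In particular $g^0=g$. If $g$ is uniformly within $\delta$ of $P_\theta$, coupling the two samplers token by token gives $|g^T-P_\theta^T|\le(T+1)\delta$.

Apply Lemma~\ref{lem:twin} to $\cC$, the family $\{g^T:g\in\cG,\ 0\le T\le d^c\}$ and $k=\lfloor d^{1-\alpha}\rfloor$. Its condition holds because the logarithm of the left-hand side is $O(d^{1-\alpha/2})$. Let $S$ be the resulting set of strings, so $|S|\ge2^{\kappa d-1}\ge2^{cd}$. We have $2^{\kappa d/2}-1\ge2^{cd}$ and $2(T+1)\delta+\delta\le d^{-c}$. This yields:
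\begin{quote}
$(*)$ For every $s\in S$, every $T\le d^c$ and any $k$ or fewer transformers $\theta_j$ of norm at most $d^\beta$, there are at least $2^{cd}$ inputs $x\ne s$ with $|P^T_{\theta_j}(x)-P^T_{\theta_j}(s)|\le d^{-c}$ for all $j$.
\end{quote}

\emph{Step 3: Theorem~\ref{thm:main}.} For (a), take $J=\{0,\dots,d-1\}$ in Lemma~\ref{lem:check}. Only $s$ passes, at most $2d$ neurons are needed, and the norm is $\poly(d)$.

For (b), apply Step~1 with $\rho$ uniform on the inputs in $\cD$. Each has mass at least $\exp(-d^c)>\exp(-2d^c)$, so none passes wrongly and $\theta_J$ fits $\cD$. By~\eqref{eq:cheap}, every $d^c$-minimal $\theta$ has $\norm\theta\le d^{c+\beta/2}\le d^\beta$.

If $\cD$ omits $s$, a constant logit fits $\cD$ with norm zero. Then $\norm\theta=0$, so $F_\theta$ is a constant, which must be at most $-1$. If $\cD$ contains $s$, then $P_\theta(s)\ge1/(1+e^{-1})>0.73$. By $(*)$ with $T=0$, at least $2^{cd}$ other inputs have $P_\theta(x)>0.63$, and hence $F_\theta(x)\ge1/2$.

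\emph{Step 4: Theorem~\ref{thm:small}.} By Step~3, every member has norm at most $d^\beta$. Take one $x$ from $(*)$ with $T=0$, applied to all members together. Members whose dataset contains $s$ accept both $s$ and $x$. The other members reject every input.

\emph{Step 5: Theorem~\ref{thm:loss}.} Choose $J$ for $\rho$ as in Step~1, and multiply $w_\out$ and $b_\out$ in $\theta_J$ by $d^c$. Consider an input that does not pass wrongly. Whatever tokens are sampled, the final logit has the correct sign and absolute value at least $d^c$. For either choice of $\phi$, the loss is then at most $\ln(1+\exp(-d^c))\le\lambda$. On the remaining inputs the loss is at most $\poly(d)$, because Lemma~\ref{lem:lip} bounds all logits by $\poly(d)$. These inputs contribute at most $\exp(-2d^c)\poly(d)\le\lambda$.

The infimum of~\eqref{eq:obj} is therefore at most $2\lambda+\lambda d^{2c+\beta}$. Any $\theta$ within a factor $d^c$ of it satisfies $\norm\theta^2\le3d^{3c+\beta}\le d^{2\beta}$. For an $x$ supplied by $(*)$,
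\[
\err_\theta(s)+\err_\theta(x)=1-P_\theta^T(s)+P_\theta^T(x)\ge1-d^{-c},
\]
so one of the two terms is at least $1/2-d^{-c}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Use the code with $m=8$. By Lemma~\ref{lem:check}, there is a constant $A$ such that all parameters of every $\theta_J$ lie in $[-d^A,d^A]$. Taking all positions in $J$ represents $h_s$. For a dataset $\cD$ of the stated size, apply~\eqref{eq:spot} to the uniform distribution on its inputs with $N=\lceil\ln(2|\cD|)/\gamma\rceil$. The resulting $\theta_J$ fits $\cD$ and has at most $N_0=O(\sqrt d+c'd/\ln d)$ nonzero parameters. Here and below, implied constants do not depend on $c'\le 1$.

Consider any transformer with at most $N_0\le d$ nonzero parameters besides $b_\out$. Deleting unused coordinates, heads and neurons, and then padding, makes all four sizes equal to $2d$. There are then $d^{O(N_0)}$ possible supports. By Lemma~\ref{lem:lip}, rounding the nonzero parameters and $\tau$ to a grid of spacing $d^{-O(1)}$ changes $P_\theta$ by at most $0.01$. These transformers thus have a uniform $0.01$-cover $\cG$ with $\ln|\cG|=O(\sqrt d\ln d+c'd)$.

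For small enough $c'$, Lemma~\ref{lem:twin} applies with $k=1$ and $\delta=0.01$. Let $s$ be a string that it supplies. A sparsest fit to a dataset containing $s$ has $P_\theta(s)>0.73$, and so $P_\theta(x)>0.7$ for some $x\ne s$. A sparsest fit to a dataset omitting $s$ is constant and rejects $s$.
\end{proof}

\subsection{The upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Conditioning on the $n$ training inputs shows that $e_\rho(x)$ is a polynomial in $\rho$, and so it is continuous. Put $\bar e_\rho=\sum_x\rho(x)e_\rho(x)$, $g_\rho(x)=\max\{e_\rho(x)-\bar e_\rho,0\}$ and $G_\rho=\sum_xg_\rho(x)$. The map
\[
\rho\mapsto\frac{\rho+g_\rho}{1+G_\rho}
\]
is a continuous map of the probability simplex into itself. By Brouwer's theorem it has a fixed point $\rho$, at which $g_\rho=G_\rho\,\rho$. If $G_\rho>0$, then $e_\rho(x)>\bar e_\rho$ at every $x$ in the support of $\rho$, which contradicts the definition of $\bar e_\rho$. Thus $G_\rho=0$, so $\max_xe_\rho(x)\le\bar e_\rho$. The reverse inequality always holds.
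\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
(a) Take $\rho$ from Theorem~\ref{thm:equal} for the zero-one loss. Each run errs on any fixed input with probability at most $1/16$. Among $k$ independent runs, at least half err on that input with probability at most $2^k(1/16)^{k/2}=2^{-k}$. A union bound over $\cX$ proves the claim.

(b) The transformer that represents $h$ fits every dataset for $h$, so the learner always returns a $\theta$ with $\norm\theta\le MB$. Take $\cG$ from Lemma~\ref{lem:cover} for norm $MB$ and accuracy $0.1$. For $g\in\cG$, let $\cX_g=\{x\in\cX:|g(x)-h(x)|\ge0.4\}$.

Suppose that $g$ approximates the returned $P_\theta$. Every misclassified input has $|P_\theta-h|\ge1/2$ and so lies in $\cX_g$. Every training input has $|P_\theta-h|<0.27$ and so lies outside $\cX_g$. Hence the error can exceed $t$ only if the sample misses some $\cX_g$ of mass greater than $t$. This has probability at most $\min\{1,|\cG|e^{-nt}\}$. Integrating over $t$ bounds the expected error by $(1+\ln|\cG|)/n\le\poly(M,B,p)/n$.
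\end{proof}

\end{document}
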